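# ON STAR-SHAPED RATE FUNCTIONS IN ESTIMATION PROBLEMS WITH DEPENDENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all large deviation rate functions that are compatible with the first hypothesis (H-1) of the hypermixing condition. For averages of bounded centered stationary sequences in $\mathbb R^d$, they are exactly the lower semicontinuous functions that vanish at the origin, have a bounded domain, admit a positive quadratic minorant, and satisfy $J(tx)\le tJ(x)$ for $0<t\le1$. In particular, the rate function need not be convex. We also show that the large deviation principle can fail under (H-1). As a consequence, we describe all error exponents of the empirical minimizer in the quadratic stochastic optimization problem with such observations.

*Key words and phrases.* Large deviations, hypermixing, non-convex rate function, empirical estimates, forbidden words.

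Consider the minimization of
$$Ef(x)=Ef(x,\xi_0),\qquad x\in X,\tag{1}$$
where $X$ is compact, $f$ is continuous in $x$, and $\{\xi_i\}$ is a strictly stationary ergodic sequence. A solution $x^*$ is estimated by a minimizer $x_n$ of
$$F_n(x)=\frac1n\sum_{i=1}^nf(x,\xi_i).\tag{2}$$

Knopov and Kasitskaya [1] bound the large deviations of $x_n$ and $F_n(x_n)$ from above by means of a Legendre transform. They use only the first of the two hypotheses that make up hypermixing. We ask what the true rates can be under this hypothesis alone. Must a rate exist, and must it be that Legendre transform?

Both answers are negative, and in finite dimension the possible rate functions can be listed completely. Hypothesis (H-1) guarantees that a rare stretch of observations can be followed by a typical one at no extra cost. This forces the rate function to be star-shaped. It does not guarantee that two different rare stretches can follow each other, which is the usual source of convexity.

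Under both hypotheses, Chiyonobu and Kusuoka [2] proved the large deviation principle (LDP) with a convex rate function; see also [3]. Convex rate functions also result from $\psi$-mixing, from sufficiently fast $\phi$-mixing or strong mixing [4, 5], and from lower decoupling conditions [6]. Mixing sequences without the LDP appear in [5, 7], and non-convex rate functions arise for non-irreducible Markov chains [8]. To our knowledge, none of these examples has been shown to satisfy (H-1). Related realization theorems concern pressure functions and entropy spectra [9, 10] and multifractal spectra [11]. They do not address mixing hypotheses of this kind.

We first fix the terminology.

**Definition 1.** [2, 3]. Random variables $\eta_1,\dots,\eta_p$ are *$l$-separated* if they are measurable functions of $\{\xi_i\}$ over successive intervals of indices at distances at least $l$ from each other. Hypothesis (H-1) requires a non-increasing function $\alpha(l)\to1$, defined for large $l$, such that
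$$E|\eta_1\cdots\eta_p|\le\prod_{j=1}^p\|\eta_j\|_{\alpha(l)}\tag{H-1}$$
for all $p$ and all $l$-separated variables. Hypothesis (H-2) requires
$$|\operatorname{Cov}(\eta_1,\eta_2)|\le\gamma(l)\|\eta_1\|_{\beta(l)}\|\eta_2\|_{\beta(l)}\tag{H-2}$$
for $l$-separated variables, with $\gamma(l)\to0$ and $\limsup l(\beta(l)-1)<\infty$.

**Theorem 1.** [1, Theorem 3]. *Let $\{\zeta_i\}$ be a stationary ergodic sequence in a compact convex set $K\subset C(X)$ that satisfies (H-1). Put $S_n=\zeta_1+\dots+\zeta_n$. The limit $\Lambda(Q)=\lim n^{-1}\ln Ee^{\langle Q,S_n\rangle}$ exists for each $Q\in C(X)^*$. With $\Lambda^*$ its Legendre transform, every closed $A\subset K$ satisfies*
$$\limsup_{n\to\infty} n^{-1}\ln P\{S_n/n\in A\}\le-\inf_A\Lambda^*.$$

Taking $X$ finite covers bounded sequences in $\mathbb R^d$.

**Definition 2.** The *lower and upper local rates* of $S_n/n$ are
$$I_-(z)=-\lim_{r\downarrow0}\limsup_{n\to\infty}\frac1n\ln P\{\|S_n/n-z\|<r\},$$
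$$I_+(z)=-\lim_{r\downarrow0}\liminf_{n\to\infty}\frac1n\ln P\{\|S_n/n-z\|<r\}.$$

Both are lower semicontinuous, and $I_-\le I_+$. Since the averages stay in a compact set, the LDP holds with rate function $J$ exactly when $I_-=I_+=J$.

**Definition 3.** A lower semicontinuous function $J$ with values in $[0,\infty]$ is *admissible* if

- $J(0)=0$ and $\{J<\infty\}$ is relatively compact;
- $J(z)\ge c\|z\|^2$ for some $c>0$ and all $z$;
- $J(tz)\le tJ(z)$ for all $z$ and $0<t\le1$.

The last condition says that the epigraph of $J$ is star-shaped about the origin.

**Theorem 2.** *In the setting of Theorem 1, let $E\zeta_0=0$. Then $I_-$ and $I_+$ are admissible.*

*Proof.* Let $\|\zeta_i\|\le D$, and fix an $l$ for which (H-1) applies. Split $S_n$ into residue classes modulo $l$. Hölder's inequality between the classes, (H-1) within each class, and Hoeffding's lemma give $\Lambda(Q)\le\alpha(l)lD^2\|Q\|^2/2$. By Theorem 1, for some $c>0$,
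$$I_+(z)\ge I_-(z)\ge\Lambda^*(z)\ge c\|z\|^2,\qquad \limsup n^{-1}\ln P\{\|S_n/n\|\ge r\}\le-cr^2.\tag{3}$$
In particular $I_\pm(0)=0$. Also $I_\pm=\infty$ outside $K$.

Fix $t\in(0,1)$, $r>0$ and $M<\infty$. Put $b=cr^2(1-t)/2$ and choose a new $l$ with $(\alpha(l)-1)M<b$. With $n'=\lfloor tn\rfloor$, let
$$A=\{\|S_{n'}/n'-z\|<r\},\qquad B=\{\|\zeta_{n'+l}+\dots+\zeta_n\|\ge r(n-n'-l+1)\}.$$
By (3), $P(B)\le e^{-bn}$ for large $n$. If $P(A)\ge e^{-Mn}$, then (H-1) gives
$$P(A\cap B)\le P(A)\big(e^{(\alpha(l)-1)Mn-bn}\big)^{1/\alpha(l)}\le P(A)/2$$
for large $n$. On $A\setminus B$ we have $\|S_n/n-tz\|<2r$ for large $n$.

If $M>tI_+(z)$, the inequality $P(A)\ge e^{-Mn}$ holds for all large $n$. If $M>tI_-(z)$, it holds for infinitely many $n$. Letting $r\downarrow0$ gives $I_\pm(tz)\le tI_\pm(z)$. The theorem is proved.

Our main result is the converse in finite dimension. We write $J^{**}$ for the greatest convex lower semicontinuous minorant of $J$.

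**Theorem 3.** *Let $J$ be an admissible function on $\mathbb R^d$. There are two bounded, centered, stationary ergodic sequences in $\mathbb R^d$ satisfying (H-1) such that*

(a) *for the first, $I_-=I_+=J$, so the LDP holds with rate function $J$;*

(b) *for the second, $I_+=J$ and $I_-=J^{**}$, so the LDP fails unless $J$ is convex.*

*For both sequences $\Lambda^*=J^{**}$. Both are absolutely regular with coefficients $O(\exp(-l^{1/3}/2))$, and both satisfy the inequality (H-2) with some $\gamma(l)\to0$ and $\beta(l)\to1$.*

Thus the condition $\limsup l(\beta(l)-1)<\infty$ in [2] cannot be relaxed to $\beta(l)\to1$. No continuity of $J$ is needed. For instance, $J$ may equal $|x|$ on a finite union of segments issuing from the origin and be infinite elsewhere.

We shall obtain the sequences by conditioning independent letters to avoid a list of forbidden words. The proof takes five lemmas. The first removes an error factor from (H-1), in the spirit of the tightening of defective logarithmic Sobolev inequalities [3]. It uses the known duality between Hölder-type inequalities and subadditivity of entropy [12]. The *gap* between two intervals is the number of integers strictly between them.

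**Lemma 1.** *Suppose that a stationary sequence has the following property for every $\beta\in(1,2)$, with a constant $C$ depending on $\beta$. Whenever bounded variables $\eta_j$ depend on finite intervals $W_1<\dots<W_p$ with sufficiently large gaps $g_1,\dots,g_{p-1}$,*
$$E\prod_j|\eta_j|\le\exp\Big(C\sum_jg_j^{-7}\Big)\prod_j\|\eta_j\|_\beta,\tag{4}$$
$$|\operatorname{Cov}(\eta_1,\eta_2)|\le Cg_1^{-7}\|\eta_1\|_\beta\|\eta_2\|_\beta.\tag{5}$$
*Then (H-1) holds.*

*Proof.* Fix $\beta\in(1,2)$ and $\delta\in(0,1/100)$. Let all gaps be at least $l$, where $l$ will depend only on $\beta$ and $\delta$. Let $Q$ be a probability measure whose density with respect to $P$ is bounded away from zero and infinity, and let $H$ be its relative entropy. We use the standard inequality
$$E_Q\psi\le H+\ln Ee^{\psi},\tag{6}$$
and its versions on smaller $\sigma$-algebras.

For an interval $V\subset\{1,\dots,p\}$, restrict $Q$ and $P$ to the coordinates in the convex hull of $\bigcup_{j\in V}W_j$. Let $\phi_V$ and $H(V)$ be the resulting density and relative entropy. Put $\phi_j=\phi_{\{j\}}$, $h_j=H(\{j\})$, $h(V)=\sum_{j\in V}h_j$ and $h=\sum_jh_j$.

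We first show that there is $\tau>0$ such that, for large $l$,
$$|V|^3h(V)\le\tau\quad\Longrightarrow\quad h(V)\le\beta H(V).\tag{7}$$
Put $u_j=\phi_j^{1/\beta}-1$ and $s_j^2=E(\sqrt{\phi_j}-1)^2\le\min(h_j,2)$. For $x\ge0$, the expression $1+(x-1)/\beta-x^{1/\beta}$ lies between two positive multiples of $(\sqrt x-1)^2$, and
$$|x^{1/\beta}-1|^\beta\le C|\sqrt x-1|^\beta+C(\sqrt x-1)^2.$$
Hence $-Cs_j^2\le Eu_j\le-cs_j^2$ and $\|u_j\|_\beta\le Cs_j$.

Expand $E\prod_{j\in V}(1+u_j)$, and write $s^2=\sum_{j\in V}s_j^2$. The linear terms contribute at most $-cs^2$. By (5), the quadratic terms contribute at most $C(l^{-7}+\tau)s^2$. By (4), the remaining terms contribute at most
$$\Big(C\sum_Vs_j\Big)^3\exp\Big(C\sum_Vs_j\Big)\le C'\sqrt\tau\,s^2.$$
So the expectation is at most 1 for small $\tau$ and large $l$. Applying (6) to $\psi=\beta^{-1}\sum_V\ln\phi_j$ proves (7).

Call $V$ *terminal* if $|V|=1$ or $|V|^3h(V)\le\tau$. Let $V$ be non-terminal, and put $v=|V|$ and $r=\lfloor\delta\sqrt v\rfloor$. Delete $r$ consecutive indices from $V$, leaving two nonempty intervals of size at most $2v/3$, in such a way that the deleted $h_j$ sum to at most $4\delta v^{-1/2}h(V)$. If $r=0$, we simply bisect. If $r\ge1$, a suitable choice exists because the middle third of $V$ contains at least $v/(4r)$ disjoint candidates.

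The gap $g$ between the hulls of the two remaining parts is at least $(r+1)l$. Therefore, for large $l$, its error term in (4) satisfies
$$Cg^{-7}\le C(\delta l)^{-7}\tau^{-1}v^{-1/2}h(V)\le\delta v^{-1/2}h(V).$$

Starting from $\{1,\dots,p\}$, repeat this operation until only terminal intervals $V_1<\dots<V_q$ remain. The sizes of the intervals containing a given index decrease geometrically, so
$$\sum_{V\text{ split}}|V|^{-1/2}h(V)\le6h.$$
It follows that $\sum_ih(V_i)\ge(1-24\delta)h$. Applying (4) and (6) to the functions $\phi_{V_i}^{1/\beta}$ gives $\sum_iH(V_i)\le\beta H+6\beta\delta h$. Together with (7), this yields
$$h\le\alpha H,\qquad\alpha=\beta^2/(1-48\delta).$$

Now let the $\eta_j>0$ be bounded away from zero and infinity, and take $dQ$ proportional to $\prod\eta_j\,dP$. By (6) on each $W_j$,
$$\ln E\prod\eta_j=\sum_jE_Q\ln\eta_j-H\le\sum_j\big(h_j/\alpha+\ln\|\eta_j\|_\alpha\big)-H\le\sum_j\ln\|\eta_j\|_\alpha.$$
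Truncation and martingale approximation extend this to arbitrary variables and infinite end intervals. Since $\alpha$ can be arbitrarily close to 1, the lemma is proved.

We turn to words. Let $(\mathcal A,\nu)$ be a Polish probability space of letters, and let $Y:\mathcal A\to\mathbb R^d$ be measurable with $|Y|\le1$. For a word $w$, denote by $\#w$ its length and by $S(w)$ the sum of $Y$ over its letters.

A *language* $L$ is a family of measurable sets $L_n\subset\mathcal A^n$ of *allowed* words that is closed under taking subwords, with $L_1=\mathcal A$. Put
$$Z_n=\nu^n(L_n),\qquad Z_0=1,\qquad \pi_n=\nu^n(\,\cdot\mid L_n).$$
Let $\mathcal M_n$ be the set of minimal forbidden words of length $n$, that is, of words outside $L_n$ all of whose proper subwords are allowed. We call $L$ *$\nu$-sparse* if $\mathcal M_n$ is empty for $n\le n_0$ and
$$\nu^n(\mathcal M_n)\le e^{-\sqrt n}Z_{n-1}\quad\text{for all }n.\tag{8}$$
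Here $n_0$ is a fixed large number. Put $\rho=\sum_{n>n_0}ne^{-\sqrt n}$ and $\kappa=(1-8\rho)^{-1}$. We assume that $\rho$ is small, and in particular that $\kappa^2\le2^{0.1}$.

The constants in Lemmas 2 and 3 depend only on $d$. For finite alphabets, bounds of the form (9) below were obtained under other conditions on the forbidden words by Pavlov [13] and by Bui and Rosenfeld [14].

**Lemma 2.** *For a sparse language,*
$$Z_{a+b}\le Z_aZ_b\le\kappa Z_{a+b}.\tag{9}$$
*There are $z\in\mathbb R$ and $m\in\mathbb R^d$ such that $0\le\ln Z_n-nz\le\ln\kappa$ and*
$$|\pi_n(S)-nm|\le Cn^{0.55},\qquad\pi_n\{|S-nm|>t\}\le C\exp(-ct^2/n^{1.1}).\tag{10}$$

*Proof.* The first inequality in (9) is immediate. For the second, use induction on $a+b$. If two allowed words have a forbidden concatenation, a minimal forbidden word crosses their junction. Hence
$$Z_aZ_b-Z_{a+b}\le\sum_{i=1}^a\sum_{j=1}^be^{-\sqrt{i+j}}Z_{a-i}Z_iZ_{j-1}Z_{b-j}\le8\rho Z_aZ_b.$$
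We used the inductive bounds $Z_{a-i}Z_i\le2Z_a$ and $Z_{j-1}Z_{b-j}\le2Z_{b-1}\le4Z_b$. This proves (9), and subadditivity and superadditivity give $z$. It also shows that $\pi_{a+b}\le\kappa\,\pi_a\otimes\pi_b$. In particular, a subword of length $a$ at any fixed position has law at most $\kappa^2\pi_a$.

Fix a coordinate, and let $S,S'$ be independent copies of that coordinate of the sum under $\pi_n$. Let $v_n$ be the least constant with $E\cosh t(S-S')\le e^{v_nt^2}$ for all $t$. Then $v_1\le2$. For $n=a+b$,
$$E\cosh t(S-S')-1\le\kappa^2\big(e^{(v_a+v_b)t^2}-1\big)\le e^{\kappa^2(v_a+v_b)t^2}-1.$$
Repeated bisection gives $v_n\le4n^{1.1}$. By Jensen's inequality and the exponential Markov inequality, the tail bound in (10) holds with $\pi_n(S)$ in place of $nm$.

Put $e_n=\pi_n(S)/n$. Dividing a word of length $nn'$ into blocks of length $n$, we get
$$|e_{nn'}-e_n|\le\kappa^2\pi_n(|S-ne_n|)/n\le Cn^{-0.45}.$$
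Thus $|e_n-e_{n'}|\le C(n^{-0.45}+n'^{\,-0.45})$. So $m=\lim e_n$ exists, and (10) follows. The lemma is proved.

**Lemma 3.** *There are $g_*$ and a function $\epsilon(g)=C\exp(-g^{1/3}/2)$ with the following property. For a sparse language and $g,g'\ge g_*$, there are probability measures $\tilde\pi_n^{g,g'}\le C\pi_n$ as follows.*

*Let $W_1<\dots<W_p$ be intervals in $[1,N]$ with gaps $g_1,\dots,g_{p-1}$. Suppose that at least $g_0$ sites precede $W_1$, at least $g_p$ sites follow $W_p$, and all $g_j\ge g_*$. Under $\pi_N$, the joint law of the subwords on these intervals is at most*
$$\exp\Big(\sum_{j=0}^p\epsilon(g_j)\Big)\bigotimes_{j=1}^p\tilde\pi_{|W_j|}^{g_{j-1},g_j}.\tag{11}$$
*Moreover,*
$$\|N^{-1}\operatorname{Cov}_{\pi_N}S-\operatorname{Cov}_\nu Y\|\le C\sqrt\rho.\tag{12}$$

*Proof.* Given a large gap $g$, put $k=\lfloor g^{1/3}\rfloor-1$ and $r=k^2$, so that $(k+1)r\le g$. Consider the operator on $L^2(\pi_r)$ with kernel $T(u,v)=1\{uv\in L_{2r}\}$. By (9), it is within $\sqrt{8\rho}$ of the orthogonal projection onto the constants.

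Apply the resolvent formula on the circles of radius $1/4$ about 0 and 1. It gives a simple real eigenvalue $\chi=1+O(\sqrt\rho)$, with right and left eigenfunctions $h,h^*$ within $O(\sqrt\rho)$ of 1 in $L^2$, such that $\|\chi^{-i}T^i-h\otimes h^*\|\le C3^{-i}$ for all $i$. Since $0\le T\le1$, we have $0\le h,h^*\le3/2$. Composing with $T$ on both sides gives the pointwise bound
$$|\chi^{-k}T^k(u,v)-h(u)h^*(v)|\le C3^{-k}.$$
Adding a suitable constant of order $3^{-k/2}$ to $h$ and $h^*$, we obtain functions $0\le\varphi,\varphi^*\le2$, close to 1 in $L^2$, with
$$0\le\varphi(u)\varphi^*(v)-\chi^{-k}T^k(u,v)\le C3^{-k/2}.$$

Write a word of length $N$ as $uz_1\dots z_{k-1}v$, where $\#z_i=r$, $\#u=a\ge r$ and $\#v=b\ge r$. Let $z_0$ be the last $r$ letters of $u$, and $z_k$ the first $r$ letters of $v$. Let $L'\supset L_N$ consist of the words for which $u$, $v$ and all $z_iz_{i+1}$ are allowed.

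A word in $L'\setminus L_N$ contains a minimal forbidden word of some length $n>r$ that meets $z_1\dots z_{k-1}$. There are at most $k^3+n$ positions for it, and the rest of the word splits into at most $k+1$ allowed words. By (8) and (9),
$$\nu^N(L'\setminus L_N)\le\kappa^{k+2}Z_N\sum_{n>k^2}(k^3+n)e^{-\sqrt n}\le Ce^{-k/2}Z_N.$$
The $(u,v)$-marginal of $Z_N^{-1}1_{L'}\nu^N$ is $\omega\chi^{-k}T^k(z_0,z_k)\,\pi_a\otimes\pi_b$ for a constant $\omega$. Its mass is close to 1. The integral of $\chi^{-k}T^k(z_0,z_k)$ is also close to 1, because $z_0$ and $z_k$ have laws at most $\kappa\pi_r$. So $\omega\le3$. Consequently, the law of $(u,v)$ under $\pi_N$ is dominated by the product measure
$$\omega\,\varphi(z_0)\varphi^*(z_k)\,\pi_a\otimes\pi_b,\quad\text{whose mass is at most }1+Ce^{-k/2}.\tag{13}$$
If we multiply $\pi_N$ by a probability density that depends only on $u$ and is at most 3, the excess mass of the corresponding majorant grows by at most a factor 3.

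To prove (11), treat the $g_0$ sites before $W_1$ and the $g_p$ sites after $W_p$ as gaps too. In each gap, keep the first $r$ sites and integrate out the next $(k-1)r$, with $k,r$ chosen for that gap. Apply (13) from left to right. After each step, the normalized right factor has density $\varphi^*/\pi_b(\varphi^*)\le3$, so the next step is permitted.

On the retained interval containing $W_j$, the resulting probability measure has density proportional to $\varphi^*\varphi$ with respect to the measure $\pi$ of that length. Here $\varphi^*$ comes from the left gap and $\varphi$ from the right gap. This density is bounded, and it is determined by $g_{j-1}$, $|W_j|$ and $g_j$. Taking the marginal on $W_j$ defines $\tilde\pi$ and proves (11).

Finally, each letter has law at most $\kappa^2\nu$, and each pair of distinct letters has law at most $\kappa^4\nu\otimes\nu$. So the covariance at one site differs from $\operatorname{Cov}_\nu Y$ by $O(\rho)$. Using (13) as well, the covariance of two sites with gap $g$ is at most $C\min(\rho,\epsilon(g))\le C\sqrt{\rho\,\epsilon(g)}$. Summation gives (12). The lemma is proved.

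We now build a language from $J$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. Letters are pairs $(Y,U)\in\mathbb B\times[0,\infty)$. Under $\mu_0$ the coordinates are independent, $Y$ is uniform, and $U$ is exponential with mean 1. Put $\Lambda_0(\lambda)=\ln\mu_0(e^{\lambda\cdot Y})$. For $\theta=(\lambda,y)\in\Theta=\mathbb B\times[0,\infty)$, define
$$d\mu_\theta=e^{\lambda\cdot Y-\Lambda_0(\lambda)+y}\,1\{U\ge y\}\,d\mu_0.$$
The coordinate $U$ will not be observed. It lets us add an arbitrary amount $y$ to the cost of a deviation.

There is $\sigma=\sigma(d)>0$ such that the eigenvalues of $\operatorname{Cov}_{\mu_\theta}Y$ lie in $[2\sigma,1]$. Multiplying the observations by a constant rescales the argument of their rate function. We may therefore assume that
$$J(x)\ge5\sigma^{-2}|x|^2\ \text{ for all }x,\qquad J(x)=\infty\ \text{ for }|x|>\sigma.$$
Let $G=\{(x,c):c\ge J(x)\}$. Put
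$$\delta_k=2^{-k},\qquad\ell_k=2^{10k},\qquad N_k=2^{20k}.$$
Choose $k_0$ sufficiently large in terms of $d$, and let $n_0=\ell_{k_0}$. Fix a set $\mathcal K\subset\{k\ge k_0\}$ of *active levels*.

We construct decreasing closed sets $\Theta_k\ni0$ and decreasing languages $L^{(k)}$ such that $L^{(k)}$ is $\mu_\theta$-sparse for each $\theta\in\Theta_k$. Start with $\Theta_{k_0-1}=\Theta$ and with the language of all words. A superscript $\theta$ on $Z$ or $\pi$ indicates $\nu=\mu_\theta$.

Using $L^{(k-1)}$, define for $\theta\in\Theta_{k-1}$
$$m_k(\theta)=\frac{\pi^\theta_{\ell_k}(S)}{\ell_k},\qquad c_k(\theta)=\lambda\cdot m_k(\theta)-\Lambda_0(\lambda)+y+\frac1{\ell_k}\ln\frac{Z^0_{\ell_k}}{Z^\theta_{\ell_k}}.\tag{14}$$
These functions are continuous, and $\ell_kc_k(\theta)\ge0$ is the relative entropy of $\pi_{\ell_k}^\theta$ with respect to $\pi_{\ell_k}^0$. Set
$$\Psi_k(\theta)=\big(m_k(\theta)-m_k(0),\,c_k(\theta)\big),\qquad\Theta_k=\{\theta\in\Theta_{k-1}:\operatorname{dist}(\Psi_k(\theta),G)\le\delta_k\}.$$

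Write $\Delta_k(w)=S(w)-\#w\,m_k(0)$, and define
$$\Phi_k(w)=\min\big\{|S(w_2)-\#w_2\,m_k(\theta)|+|\Delta_k(w_1)+\Delta_k(w_3)|\big\}.$$
The minimum is over factorizations $w=w_1w_2w_3$, with empty factors permitted, and over $\theta=(\lambda,y)\in\Theta_k$ such that $U\ge y$ throughout $w_2$. By compactness, it is attained and is lower semicontinuous in $w$. *Rule $k$* is the requirement
$$\Phi_k(w)\le\delta_k(\#w+N_k)\quad\text{whenever }\#w\le N_k.\tag{15}$$
Informally, a word may contain just one atypical stretch, and the mean and cost of that stretch must be close to a point of $G$.

The language $L^{(k)}$ consists of the words all of whose subwords obey the rules of the active levels up to $k$. Directly from the definition,
$$\Phi_k(w)\le|\Delta_k(w)|,\qquad\Phi_k(w'ww'')\le\Phi_k(w)+|\Delta_k(w')|+|\Delta_k(w'')|.\tag{16}$$
Since $2\ell_k\le\delta_kN_k$, rule $k$ is void for words of length at most $\ell_k$. Thus the quantities (14) are unaffected by rule $k$ and by all later rules.

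It remains to verify (8) for $L^{(k)}$ and $\theta\in\Theta_k$. We use induction on $n$. Forbidding only the minimal words of length less than $n$ gives a sparse language by the inductive hypothesis. So (10) applies to all lengths less than $n$, with a common center $m'$.

A word in $\mathcal M_n$ violates some rule $j\le k$ with $\ell_j<n\le N_j$. Since $\theta\in\Theta_j$, such a word satisfies, $\mu_\theta^n$-almost surely,
$$|S(w)-nm_j(\theta)|>\delta_j(n+N_j).$$
Also $|m_j(\theta)-m'|\le C\ell_j^{-0.45}\le\delta_j$. Hence its allowed prefix of length $n-1$ has a sum differing from $(n-1)m'$ by at least $\delta_jN_j/2$. By (10),
$$\mu_\theta^n(\mathcal M_n)\le Z_{n-1}^\theta\sum_{j\ge k_0:\,N_j\ge n}C\exp(-cN_j^{0.8})\le e^{-\sqrt n}Z_{n-1}^\theta.$$
This completes the construction.

The language $L=\bigcap L^{(k)}$ is $\mu_\theta$-sparse for all $\theta\in\Theta_\infty=\bigcap\Theta_k$. For such $\theta$, its center in (10) is $m(\theta)=\lim m_k(\theta)$. Write $m=m(0)$, $\pi_n=\pi_n^0$, $Z_n=Z_n^0$ and $\Delta(w)=S(w)-\#w\,m$.

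Lemma 2 applied to $L^{(k)}$ gives, for large $k_0$,
$$|\Psi_{k+1}-\Psi_k|\le\delta_k^4\ \text{ on }\Theta_k,\qquad|m-m_k(0)|\le2\delta_k^4.\tag{17}$$
Since $m_{k_0}(0)=0$, we have $|m|\le1/2$.

**Lemma 4.** *For every $(x,c)\in G$ there is $\theta\in\Theta_\infty$ with $m(\theta)=m+x$ and $\lim c_k(\theta)=c$.*

*Proof.* The map $\Psi_{k_0}$ is defined on all of $\Theta$, and
$$\Psi_{k_0}(\theta)=\big(\nabla\Lambda_0(\lambda),\ \lambda\cdot\nabla\Lambda_0(\lambda)-\Lambda_0(\lambda)+y\big).$$
By Tietze's theorem, extend each $\Psi_{k+1}-\Psi_k$ continuously to $\Theta$, keeping the bound in (17). The extended maps converge to a continuous map $\Psi=(\Psi',\Psi'')$ with $|\Psi-\Psi_k|\le2\delta_k^4$. If $\Psi(\theta)\in G$, induction on $k$ shows that $\theta\in\Theta_\infty$. It therefore suffices to prove that $G\subset\Psi(\Theta)$.

We claim that
$$\Psi''(\lambda,0)\le4\sigma^{-2}|\Psi'(\lambda,0)|^2\qquad(\lambda\in\mathbb B).\tag{18}$$
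Suppose that $(\lambda,0)\in\Theta_{k-1}$ for $|\lambda|\le\delta_{k-1}/2$, as is true for $k=k_0$. On this ball, $m_k(\lambda,0)$ is the gradient of $\ell_k^{-1}\ln\pi_{\ell_k}(e^{\lambda\cdot S})$. By (12), the Hessian has eigenvalues in $[\sigma,3/2]$. Hence
$$\sigma|\lambda|\le|m_k(\lambda,0)-m_k(0)|\le\tfrac32|\lambda|,\qquad0\le c_k(\lambda,0)\le\tfrac34|\lambda|^2.$$
Since $\{0\}\times[0,\infty)\subset G$, it follows that $(\lambda,0)\in\Theta_k$ for $|\lambda|\le\delta_k/2$. So these estimates hold for every $k$. For $k=k_0$ they hold on all of $\mathbb B$.

For $\lambda\ne0$, choose $k\ge k_0$ with $\delta_k/4<|\lambda|\le\delta_k/2$, or take $k=k_0$ if $|\lambda|>\delta_{k_0}/2$. Allowing for the error $2\delta_k^4$, we get $|\Psi'(\lambda,0)|\ge\sigma|\lambda|/2$ and $\Psi''(\lambda,0)\le|\lambda|^2$. Together with $\Psi(0)=(0,0)$, this proves (18).

Let $(x,c)\in G$. If $c=0$, then $x=0$ and we take $\theta=0$. Otherwise, let $\Pi$ be the metric projection onto $\mathbb B\times[0,c+1]$. By Brouwer's theorem there is a point
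$$\theta=\Pi\big(\theta+(x,c)-\Psi(\theta)\big).$$
If $\Psi'(\theta)\ne x$, then $|\lambda|=1$ and $\lambda\cdot\Psi'(\theta)<\lambda\cdot x\le\sigma$. This contradicts $\lambda\cdot\Psi'(\theta)\ge2\sigma-2\delta_{k_0}^4$. So $\Psi'(\theta)=x$.

If $\Psi''(\theta)<c$, then $y=c+1$, contradicting $\Psi''(\theta)\ge y-2\delta_{k_0}^4$. If $\Psi''(\theta)>c$, then $y=0$, and (18) gives $\Psi''(\theta)\le\frac45J(x)<c$, again a contradiction. The lemma is proved.

We next pass to a stationary law. Choose a subword of length $n$ at a uniformly random position in a word with law $\pi_N$. Its density with respect to $\pi_n$ is at most $\kappa^2$. Along a subsequence $N\to\infty$, these densities converge weakly in $L^2(\pi_n)$ for every $n$. The limit laws $P_n$ are consistent and shift invariant, so they define a stationary law $P$. The bounds $P_n\le\kappa^2\pi_n$ and (11) pass to the limit.

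**Lemma 5.** *We have $dP_n/d\pi_n\ge e^{-o(n)}$ uniformly on $L_n$. For every $q\ge1$,*
$$\sup_n\int(d\pi_n/dP_n)^q\,d\pi_n<\infty.$$

*Proof.* Let $j\ge k_0$. Call a word *$j$-regular* if each of its prefixes and suffixes $w$ satisfies
$$|\Delta(w)|\le\delta_kN_k/3\quad\text{whenever }k>j\text{ and }\#w\le N_k.\tag{19}$$
By (10), the $\pi_n$-probability of not being $j$-regular is at most
$$\sum_{k>j}CN_k\exp(-c2^{16k})\le\exp(-2^{15j}).$$
Every word of length $n$ is $j$-regular when $2^{19j}\ge6n$.

Call an allowed word a *right guard* if each of its prefixes $w$ satisfies (19) and $|\Delta(w)|\le\delta_j\#w/2$. Define *left guards* in the same way using suffixes.

If $u$ is allowed and $j$-regular, and $v',v$ are left and right guards, then $v'uv$ is allowed. Indeed, a subword crossing a junction has the form $w'ww''$, where $w'$ is a suffix of $v'$, $w''$ is a prefix of $v$, and $w$ is a prefix or suffix of $u$. For an active $k\le j$, rule $k$ follows from the second inequality in (16), since $w$ obeys the rule and $\delta_j/2+2\delta_k^4\le\delta_k$. For $k>j$, it follows from the first inequality in (16), from (17), and from (19) for the three pieces.

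We estimate the probability of a guard of length $b>s=2^{3j}$. By (10), there is $A=A(d)$ such that, with $\pi_{b-s}$-probability at least $1/2$, all prefixes $w$ satisfy $|\Delta(w)|\le A(\#w)^{0.6}$. Place in front of such a word $s$ letters with $|Y-m|\le\delta_j/4$. A subword $w$ starting in these $s$ letters satisfies
$$|\Delta(w)|\le\delta_j\min(s,\#w)/4+A(\#w)^{0.6},$$
and the last term can be omitted if $w$ also ends there.

If $\#w\le N_k$, this bound is at most $\delta_kN_k/3$ for $k>j$, and at most $\delta_k\#w/4+\delta_kN_k/3$ for $k\le j$. So the whole word is allowed, and its prefixes satisfy (19). Since $As^{-0.4}\le\delta_j/4$, they also satisfy $|\Delta(w)|\le\delta_j\#w/2$. Thus right guards have $\pi_b$-probability at least
$$\tfrac12(\delta_j/4)^{ds}Z_{b-s}/Z_b\ge\exp(-2^{4j}/2).$$
The same holds for left guards.

Consider a subword of length $n$ with $a>s$ sites before it and $b>s$ sites after it. Since $Z_aZ_nZ_b\ge Z_{a+n+b}$, its density with respect to $\pi_n$ is at least $\exp(-2^{4j})$ on $j$-regular words. The same bound therefore holds for $dP_n/d\pi_n$. Taking $2^{19j}$ of order $n$ proves the first assertion. The integral in the second is at most
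$$\exp(q2^{4k_0})+\sum_{j\ge k_0}\exp(q2^{4j+4}-2^{15j})<\infty.$$
The lemma is proved.

*Proof of Theorem 3.* Under $P$, put $\zeta_i=Y_i-m$. This sequence is bounded and stationary. By (10) and $P_n\le\kappa^2\pi_n$, we have $|ES_n|\le Cn^{0.55}$, so it is centered.

We first check the mixing properties. Let $q$ be conjugate to $\beta\in(1,2)$, and put $\phi=d\tilde\pi_n^{g,g'}/dP_n$. By (11) with $p=1$,
$$\|\phi-1\|_1\le C(\epsilon(g)+\epsilon(g')).$$
By Lemma 5, every moment of $\phi$ is bounded uniformly in $n,g,g'$. The Cauchy–Schwarz inequality gives
$$\|\phi-1\|_q\le C_q(\epsilon(g)+\epsilon(g'))^{1/(2q)}.$$
Now apply (11) with $g_0=g_1$ and $g_p=g_{p-1}$, and use $\tilde\pi(|\eta|)\le\|\eta\|_\beta\|\phi\|_q$ in each factor. This proves (4).

For two intervals with gap $g$, (11) shows that the joint law is within $C\epsilon(g)$ of the product of its marginals in total variation. This gives the stated absolute regularity, and hence ergodicity. By (11) and Lemma 5, the density $\phi'$ of the joint law with respect to this product has uniformly bounded moments. Therefore $\|\phi'-1\|_q\le C_q\epsilon(g)^{1/(2q)}$, and Hölder's inequality proves (5).

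Lemma 1 now gives (H-1). Letting $\beta\downarrow1$ slowly in (5) gives the assertion about (H-2).

We turn to the lower estimate of probabilities. Let $(x,c)\in G$, and take $\theta$ from Lemma 4. By (14) and Lemma 2, $\pi_n^\theta$-almost surely,
$$\ln\frac{d\pi_n^\theta}{d\pi_n}=nc+\lambda\cdot(S-nm(\theta))+O(1).$$
Under $\pi_n^\theta$, the average $S/n$ converges in probability to $m(\theta)=m+x$. Hence, for every $r>0$ and large $n$,
$$\pi_n\{|\Delta/n-x|<r\}\ge C^{-1}e^{-n(c+r)}.\tag{20}$$
By Lemma 5, $I_+\le J$.

For the upper estimate, let $\mathcal N$ be the union of the integer intervals $(N_{k-1},N_k]$ over $k\in\mathcal K$, and assume that $\mathcal K$ is infinite. Fix $x$ and $0<c<J(x)$. Choose $r>0$ such that $J>c$ on the open ball of radius $2r$ about $x$. Then $|x|\ge2r$. We show that
$$\limsup_{n\to\infty,\ n\in\mathcal N}n^{-1}\ln P\{|S_n/n-x|<r\}\le-c.\tag{21}$$

Let $N_{k-1}<n\le N_k$ with $k$ active, and let $w\in L_n$ satisfy $|\Delta(w)/n-x|<r$. Rule $k$ gives $\Phi_k(w)\le2\delta_kN_k=o(n)$. Take $w_2$ and $\theta$ attaining the minimum, and put $t=\#w_2/n$. Then, uniformly in $w$,
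$$|S(w_2)-\#w_2\,m_k(\theta)|=o(n),\qquad|x-t(m_k(\theta)-m_k(0))|\le r+o(1).$$
In particular, $t\ge r/3$ for large $n$.

Choose $(x',c')\in G$ within $\delta_k$ of $\Psi_k(\theta)$. For large $n$ we have $|tx'-x|<2r$. Since $J$ is star-shaped,
$$c<J(tx')\le tc'\le tc_k(\theta)+\delta_k.$$
With $\hat c_k=\min(c_k,3c/r)$, it follows that $t\hat c_k(\theta)\ge c-\delta_k$.

Fix $r'>0$. Cover $\Theta_k$ by closed sets on each of which $(m_k,\hat c_k)$ varies by at most $r'$. The number of sets can be bounded independently of $k$. In each set choose a representative with the least value of $y$. Let $\theta'=(\lambda',y')$ represent a set containing $\theta$. Then $U\ge y'$ throughout $w_2$.

Let $w_2'$ consist of the first $i=\lfloor\#w_2/\ell_k\rfloor$ blocks of length $\ell_k$ in $w_2$. As $\ell_k=o(n)$, the logarithm of the density of $(\pi_{\ell_k}^{\theta'})^{\otimes i}$ with respect to $\pi_{\ell_k}^{\otimes i}$ at $w_2'$ equals
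$$i\ell_kc_k(\theta')+\lambda'\cdot\big(S(w_2')-i\ell_km_k(\theta')\big)\ge n(c-2r'-o(1)).$$
For a fixed representative and a fixed position and length of $w_2$, Markov's inequality bounds the $\pi_{\ell_k}^{\otimes i}$-probability of this event by $e^{-n(c-2r'-o(1))}$. Passing to $P$ costs at most a factor $\kappa^{i+1}=e^{o(n)}$. There are $O(n^2)$ choices of representative, position and length. Letting $r'\downarrow0$ proves (21).

By (20), Lemma 5 and (21), we have $I_+=J$, and the LDP with rate function $J$ holds along $\mathcal N$. The limit $\Lambda$ exists by Theorem 1. Evaluating it along $\mathcal N$ by Varadhan's lemma gives $\Lambda=J^*$. Hence $\Lambda^*=J^{**}\le I_-$.

Taking every level active proves (a).

For (b), take $\mathcal K=\{3^ik_0:i\ge0\}$. Let $(x,c)=\sum_{i=1}^pt_i(x_i,c_i)$ be a convex combination of points of $G$ with positive weights. For active $k$, put $n=\ell_{3k}=2^{30k}$. Words of length $n$ are constrained only by rules up to level $k$.

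Form a word of length $n$ from allowed words $u_i$ with
$$\#u_i=t_in+o(n),\qquad|\Delta(u_i)/\#u_i-x_i|<r,$$
separated by spacers of length $N_k$ in which every letter satisfies $|Y-m|\le\delta_k/4$. A subword of length at most $N_k$ meets at most one $u_i$. So (16) and (17) show that the whole word is allowed.

Each spacer has measure $(\delta_k/4)^{dN_k}=e^{-o(n)}$, and $\prod_iZ_{\#u_i}\ge Z_n$. By (20) and Lemma 5, along these values of $n$,
$$P\{|S_n/n-x|<2r\}\ge e^{-n(c+r)-o(n)}.$$
Thus $I_-(x)\le c$. Since $I_-$ is lower semicontinuous, $I_-\le J^{**}$. The theorem is proved.

We return to problems (1) and (2). Let $\{\xi_i\}$ be bounded and centered in $\mathbb R^d$, let $X$ be a closed ball about the origin containing its values, and take
$$f(x,y)=|x|^2/2-x\cdot y.\tag{22}$$
This example meets the assumptions of [1]. Here $x^*=0$, $x_n=n^{-1}\sum_{i\le n}\xi_i$, and the error in the minimal value is $|x_n|^2/2$. The rates $I_\pm$ and $\Lambda^*$ below refer to $\{\xi_i\}$.

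**Theorem 4.** *Let $R:[0,\infty)\to[0,\infty]$ be non-decreasing and left-continuous, with $R(0)=0$. For criterion (22), the following are equivalent.*

(i) *There is a bounded, centered, stationary ergodic sequence satisfying (H-1) such that, at every continuity point $\varepsilon>0$ of $R$,*
$$\lim_{n\to\infty}n^{-1}\ln P\{|x_n-x^*|\ge\varepsilon\}=-R(\varepsilon).$$

(ii) *The ratio $R(\varepsilon)/\varepsilon$ is non-decreasing, $R(\varepsilon)\ge c\varepsilon^2$ for some $c>0$, and $R(\varepsilon)=\infty$ for large $\varepsilon$.*

*Under (ii), there is also such a sequence for which the lower and upper limits in (i) equal $-R(\varepsilon)$ and $-R^{**}(\varepsilon)$, respectively, at all common continuity points $\varepsilon>0$ of $R$ and $R^{**}$.*

*Proof.* Assume (i), and put $R_0(\varepsilon)=\inf_{|x|\ge\varepsilon}I_-(x)$. By Theorem 2, $R_0$ is left-continuous and has the properties in (ii). Definition 2 and compactness give
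$$-R_0(\varepsilon+)\le\limsup n^{-1}\ln P\{|x_n|\ge\varepsilon\}\le-R_0(\varepsilon).$$
So $R=R_0$ outside a countable set, and hence everywhere by left-continuity.

Conversely, under (ii) the function $J(x)=R(|x|)$ is admissible, and $J^{**}(x)=R^{**}(|x|)$. Theorem 3(a) gives (i). For the sequence of Theorem 3(b), the preceding display identifies the upper limit. The lower limit is at least $-R(\varepsilon+)$ because $I_+=J$. It is at most $-R(\varepsilon)$ by the LDP along $\mathcal N$. The theorem is proved.

For the sequences just constructed, the Legendre bound of Theorem 1 has exponent $R^{**}$, which can be smaller than $R$ by an arbitrarily large factor. For example, take $M>1$ and let $R(\varepsilon)$ equal $\varepsilon$ on $[0,1]$, equal $M\varepsilon$ on $(1,2]$, and be infinite beyond 2. At $\varepsilon=1+1/M$ we have $R(\varepsilon)=M+1$, whereas $R^{**}(\varepsilon)<3$.

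Theorem 3 is proved only in finite dimension, and it does not prescribe how fast $\alpha(l)$ tends to 1. We have not determined all pairs $(I_-,I_+)$ that can occur when the LDP fails.
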